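# Bolt-on Differential Privacy without Smoothness: How Many Passes Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. showed that stochastic gradient descent (SGD) can be made differentially private by adding noise once, to the final model. Their analysis needs a smooth loss. This paper studies how many passes over the data the approach needs when the loss is only convex and Lipschitz. Consider $m$ examples in dimension $d$. Let $\rho=d/(\varepsilon m)$ for the noise used for pure privacy, and $\rho\asymp\sqrt{d\ln(1/\delta)}/(\varepsilon m)$ for Gaussian noise. With unlimited passes, the best excess risk of output perturbation is $\Theta(\sqrt\rho)$.

For pure privacy we attain this risk with $O(\log^3m)$ subgradient evaluations per example. The main tool is a procedure that computes a proximal step at a randomly shifted point with very few evaluations. For Gaussian noise we prove that no such algorithm exists. The best risk in $k$ passes is
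$$\Theta\big(\sqrt\rho+(\rho/\sqrt k)^{1/3}\big)$$
whenever $d\ge\min\{m^{5/4}k^{7/4},m^{8/5}\}$ and $\rho\le1/\ln^2m$. This follows from a sensitivity lower bound for all randomized first-order algorithms that already takes effect in dimension nearly linear in $m$.

## 1 Introduction

The bolt-on approach of Wu, Li, Kumar, Chaudhuri, Jha and Naughton [24] runs a non-private solver and perturbs its output. For a $1$-Lipschitz, $\beta$-smooth convex loss and step size $\eta\le2/\beta$, they show that one pass of permutation-based SGD has $L_2$-sensitivity at most $2\eta$. Excess risk of order $\alpha\ge m^{-1/2}$ calls for $\eta\approx1/(\alpha m)$. No algorithm with that accuracy has asymptotically smaller sensitivity.

The smoothness assumption excludes the hinge loss, which Wu et al. replace by a Huber loss. No such closed-form replacement is available for a loss given only through its values and subgradients. The known routes to sensitivity $O(1/(\alpha m))$ are then expensive. Slowed-down SGD takes about $m$ passes [2], and a cutting-plane method takes $\tilde O(d)$.

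To learn whether this cost is inherent, one has to take the dimension seriously. Private learning has nontrivial worst-case risk only for $d\lesssim m$ under pure privacy, and only for $d\lesssim m^2$ under approximate privacy [4]. Oracle lower bounds for randomized algorithms usually hide the instance in a dimension that is a large polynomial in the number of queries [23]. A bound of that kind would not constrain the risk of private learning.

We find that the answer differs between the two kinds of noise used in [24]. Our contributions are as follows.

- We give an algorithm for arbitrary convex Lipschitz losses with excess risk $O(\alpha)$ and worst-case sensitivity $4/(\alpha m)$. It uses $\tilde O(1+d/(\alpha^2m))$ evaluations per example (Theorem 3). Under pure privacy this is polylogarithmic at the optimal $\alpha$ (Theorem 6).

- We prove that every $k$-pass algorithm with excess risk $\alpha$ has sensitivity
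$$\Omega\Big(\frac1{\alpha m}\sqrt{D/k}\Big),\qquad D=\min\Big\{\frac1{\alpha^2},\frac d{mk^2}\Big\},$$
provided $D\ge C\ln(mk)$ (Theorem 5). The algorithm may be randomized and may use unlimited memory and computation.

- We deduce the optimal risk of Gaussian output perturbation for each number of passes, in a polynomially wide range of dimensions where private learning is possible (Theorem 7). For $d\ge m^{8/5}$, reaching risk $O(\sqrt\rho)$ takes $\Theta(1/\rho)$ passes.

Section 2 fixes the model. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds and derives the optimal risks. Section 5 discusses earlier work, and Section 6 lists what remains open. The longer proofs are in the appendix.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. We assume that $m$ exceeds an absolute constant.

**Convex ERM.** Let $\mathcal W$ be the unit ball of $\mathbb R^d$. An example $z$ specifies a convex $1$-Lipschitz function $\ell(\cdot,z)$ on $\mathbb R^d$, with a fixed choice of subgradient at each point. Every such function is allowed. For $S=(z_1,\dots,z_m)$ let $L_S=\frac1m\sum_i\ell(\cdot,z_i)$. The *excess risk* of $w$ is $L_S(w)-\min_{\mathcal W}L_S$.

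**First-Order Algorithms.** An algorithm $A(r;S)$ has randomness $r$ independent of $S$ and outputs a point of $\mathcal W$. It accesses $S$ through adaptive *calls*. A call $(i,w)$ with $w\in\mathcal W$ returns the value and subgradient of $\ell(\cdot,z_i)$ at $w$.

**Definition 1.** $A$ is a *$k$-pass algorithm* if on every $S$, with probability at least $1-m^{-2}$, it calls each example at most $k$ times. It is *$\alpha$-accurate* if its expected excess risk is at most $\alpha$ on every $S$.

The calls may come in any order. Our algorithms make all calls to an example consecutively, so they scan the data only once.

**Sensitivity and Output Perturbation.** Write $S\sim S'$ if the two datasets differ in one example. Define
$$\Delta(A)=\sup_{S\sim S'}\sup_r\|A(r;S)-A(r;S')\|,$$
$$\Delta_{\rm rms}(A)=\sup_{S\sim S'}\big(\mathbb E_r\|A(r;S)-A(r;S')\|^2\big)^{1/2}.$$
Our upper bounds are for $\Delta(A)$, the quantity used in [24]. Our lower bounds hold for the smaller quantity $\Delta_{\rm rms}(A)$.

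Let $\varepsilon<1$ and $\delta\le1/2$. A *bolt-on mechanism* fixes a number $\Delta\ge\Delta(A)$ and releases
$$\operatorname{proj}_{\mathcal W}\big(A(r;S)+\Delta\kappa\big).$$
If $\kappa$ has density proportional to $e^{-\varepsilon\|\kappa\|}$, the release is $\varepsilon$-differentially private. If $\kappa\sim\mathcal N(0,4\ln(1.25/\delta)\varepsilon^{-2}I)$, it is $(\varepsilon,\delta)$-differentially private [24].

Put $\rho=\mathbb E\|\kappa\|/m$. This equals $d/(\varepsilon m)$ for the first noise and $\Theta(\sqrt{d\ln(1/\delta)}/(\varepsilon m))$ for the second. In both cases $\rho\ge\sqrt d/m$, and we assume $\rho\le1$. Let $R^*(k)$ be the infimum, over bolt-on mechanisms built on $k$-pass algorithms, of the worst-case expected excess risk.

**Proximal Steps.** Let $f$ be convex and $\eta$-Lipschitz. Its Moreau envelope is
$$\psi(x)=\min_y\{f(y)+\tfrac12\|y-x\|^2\},$$
and the minimizer is $\operatorname{prox}_f(x)=x-\nabla\psi(x)$. We use the standard facts that $\psi$ is convex, $\|\nabla\psi\|\le\eta$, and both $\nabla\psi$ and $\operatorname{prox}_f$ are $1$-Lipschitz. In particular $0\preceq\nabla^2\psi\preceq I$ almost everywhere.

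**Two Known Tools.**

**Theorem 1** (Boué–Dupuis [7]; see [11] for unbounded functions). *Let $G:\mathbb R^d\to\mathbb R$ be Lipschitz and let $B$ be a standard Brownian motion. Then*
$$-\ln\mathbb E e^{-G(B_1)}=\inf_u\mathbb E\Big[G\Big(B_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1\|u_t\|^2dt\Big],$$
*where $u$ ranges over square-integrable progressively measurable processes.*

**Lemma 1** (Sampling without replacement; cf. [20]). *Let $\pi$ be a uniform permutation of $[m]$. Let $w$ be a function of $z_{\pi(1)},\dots,z_{\pi(t-1)}$ and independent randomness. Suppose that replacing one of these examples moves $w$ by at most $b$. Then*
$$\mathbb EL_S(w)\le\mathbb E\ell(w,z_{\pi(t)})+bt/m.$$

*Proof.* For $i\ge t$ we have $\mathbb E\ell(w,z_{\pi(i)})=\mathbb E\ell(w,z_{\pi(t)})$. For $i<t$, exchanging $\pi(i)$ and $\pi(t)$ shows that these expectations differ by at most $b$. Average over $i$. ∎

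## 3 Private SGD for Non-Smooth Losses

### 3.1 Algorithms

Algorithm 1 replaces each gradient step by a proximal step taken at a randomly shifted point.

> **Algorithm 1: Shifted Proximal SGD.** Input: $S$ and $\alpha\in[m^{-1/2},1/4]$.
>
> 1. Set $\eta=1/(\alpha m)$, $\mathcal W'=(1-2\alpha)\mathcal W$ and $w_1=0$.
> 2. Draw a uniform permutation $\pi$ and independent uniform points $\zeta_1,\dots,\zeta_m$ of $\alpha\mathcal W$.
> 3. For $t=1,\dots,m$, let $y_t=\mathsf{Prox}\big(\eta\ell(\cdot,z_{\pi(t)}),\,w_t+\zeta_t\big)$ and $w_{t+1}=\operatorname{proj}_{\mathcal W'}(y_t-\zeta_t)$.
> 4. Return $\frac1m\sum_{t=1}^mw_t$.

The subroutine keeps a piecewise-linear lower model $h$ of $f$. For $s>0$, let $\nu_{h,s}$ be the probability measure with density proportional to
$$\exp\Big(-\frac{h(y)+\frac12\|y-x\|^2}{s^2}\Big).$$
Expectations under this measure require no calls.

> **Algorithm 2: $\mathsf{Prox}(f,x)$.** Input: a convex $\eta$-Lipschitz $f$ and a point $x$.
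>
> 1. Set $n=\lceil\log_2(8dm^2)\rceil$. Call $f$ at $x$ and let $h$ be the tangent there.
> 2. For $s=\eta,\eta/2,\dots,\eta/2^n$, run the following *phase*.
>    - (i) Call $f$ at the mean $\bar y$ of $\nu_{h,s}$.
>    - (ii) If $f(\bar y)\le\mathbb E_{\nu_{h,s}}h+s^2$, end the phase.
>    - (iii) Otherwise make a *cut*: replace $h$ by the maximum of $h$ and the tangent at $\bar y$. Go to (i).
> 3. Return the last $\bar y$.

When the dimension is large and few passes are allowed, we use a simpler method.

> **Algorithm 3: Sharded SGD.** Input: $S$, $k$ and $\alpha\in[m^{-1/2},1]$.
>
> 1. Set $T=\lceil\alpha^{-2}\rceil$. Permute $S$ uniformly and form $\lfloor m/T\rfloor$ disjoint shards of size $T$.
> 2. In each shard, start at $0$ and take $k$ consecutive projected subgradient steps of size $1/(k\sqrt T)$ on each example.
> 3. Return the average, over all shards and their examples, of the iterate at which the example was first called.

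### 3.2 Analysis

**Overview of the Analysis.** Exact proximal steps are non-expansive for every convex loss, so the sensitivity argument of [24] applies to them. The difficulty is computing them. The cost of a cutting-plane method is normally proportional to $d$. We show that the cost of Algorithm 2 is instead proportional to a *local dimension*, which roughly counts the directions in which $f$ bends sharply near $x$. A volume argument shows that a Lipschitz convex function has small local dimension at most points. The random shift places $x$ at such a point.

#### 3.2.1 The Cost of a Proximal Step

Fix $f$ and $x$, let $\psi$ be the envelope of $f$, and let $Z\sim\mathcal N(0,I)$. Define
$$F_h(s)=-s^2\ln\mathbb E\,e^{-h(x+sZ)/s^2},\qquad Q(s)=\mathbb E\operatorname{tr}\nabla^2\psi(x+sZ)\in[0,d].$$
The first quantity is our potential, and it is monotone in $h$. The second is the local dimension at scale $s$.

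**Lemma 2.** *Let $h$ be convex and $\eta$-Lipschitz, and let $\bar y$ be the mean of $\nu=\nu_{h,s}$.*

1. *$\|\bar y-x\|\le\eta$.*
2. *$F_h(s)\ge\mathbb E_\nu h+\frac12\|\bar y-x\|^2$.*
3. *$F_h(s)$ is convex in $s$.*
4. *A cut in phase $s$ increases $F_h(s)$ by at least $s^2/5$.*

**Lemma 3.** *For $s\ge\eta/2^n$ we have $F_f(s)\le\psi(x)+s^2q(s)$, where $q(s)=1+2nQ(s)$.*

**Lemma 4.** *If $x$ is uniform in a ball of radius $\alpha$, then $\mathbb E_x2^{Q(s)}\le e^{\eta d/\alpha}$ for every $s>0$.*

*Proof.* Let $\Psi(x)=\mathbb E\psi(x+sZ)$. This function is smooth, with $\|\nabla\Psi\|\le\eta$, $0\preceq\nabla^2\Psi\preceq I$ and $Q(s)=\operatorname{tr}\nabla^2\Psi(x)$. The map $x\mapsto x+\nabla\Psi(x)$ is injective. It sends the ball into the concentric ball of radius $\alpha+\eta$. Its Jacobian determinant is at least $2^{Q(s)}$, because $1+t\ge2^t$ on $[0,1]$. Comparing volumes gives $\mathbb E_x2^{Q(s)}\le(1+\eta/\alpha)^d$. ∎

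**Theorem 2.** *Algorithm 2 always terminates, calls $f$ only within distance $\eta$ of $x$, and returns a point within $\eta/m$ of $\operatorname{prox}_f(x)$. If $x$ is uniform in a ball of radius $\alpha$, then with probability at least $1-m^{-3}$ it makes $O(n^2(n+\eta d/\alpha))$ calls.*

*Proof.* The location of the calls follows from Lemma 2.1. Let $\varphi(y)=f(y)+\frac12\|y-x\|^2$. When phase $s$ ends, Lemma 2.2 and Lemma 3 give
$$\psi(x)\le\varphi(\bar y)\le F_h(s)+s^2\le\psi(x)+s^2(1+q(s)).\tag{1}$$

At the start of the first phase $h$ is affine, so $F_h(\eta)\ge f(x)-\eta^2/2\ge\psi(x)-\eta^2/2$. At the start of a later phase $s$, (1) gives $F_h(2s)\ge\psi(x)-4s^2$. By convexity in $s$ and Lemma 3,
$$F_h(s)\ge\tfrac32F_h(2s)-\tfrac12F_h(4s)\ge\psi(x)-s^2\big(6+8q(4s)\big).$$
The potential never exceeds $\psi(x)+s^2q(s)$. By Lemma 2.4, each phase therefore makes at most $5(6+q(s)+8q(4s))$ cuts.

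In total there are $O(n^2(1+Q_{\max}))$ calls, where $Q_{\max}$ is the maximum of $Q$ over $n+3$ scales. By Lemma 4, Markov's inequality and a union bound, $Q_{\max}=O(\eta d/\alpha+n)$ with probability at least $1-m^{-3}$.

Finally, $\varphi$ is $1$-strongly convex. Applying (1) to the last phase with $Q\le d$ gives
$$\|\bar y-\operatorname{prox}_f(x)\|^2\le4(1+nd)4^{-n}\eta^2\le8d\,2^{-n}\eta^2\le\eta^2/m^2.\qquad∎$$

#### 3.2.2 Sensitivity and Convergence

**Theorem 3.** *Algorithm 1 is $10\alpha$-accurate and has $\Delta(A)\le4/(\alpha m)$. It is a $k$-pass algorithm with*
$$k=O\Big(\log^3(md)+\frac d{\alpha^2m}\log^2(md)\Big).$$

The sensitivity bound holds for every value of the randomness, so it supports pure privacy. An unlucky shift only increases the number of calls. That number depends on the data and is not part of the release.

**Theorem 4.** *Algorithm 3 is a $k$-pass algorithm. For some*
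$$b=O\Big(\frac1{\alpha m}+\frac1{\alpha^2m\sqrt k}\Big),$$
*it has $\Delta(A)\le b$ and is $(2\alpha+b)$-accurate.*

## 4 Lower Bounds

We begin with a folklore bound that holds for any number of passes.

**Lemma 5.** *If $A$ is $\alpha$-accurate and $1/m\le\alpha\le1/2$, then $\Delta_{\rm rms}(A)\ge1/(3\alpha m)$.*

*Proof.* Let $S^\pm$ consist of $\lceil2\alpha m\rceil$ copies of the loss $\pm\langle e_1,w\rangle$, padded with zero losses. Accuracy forces the expected first coordinate of the output to be at most $-1/2$ on $S^+$ and at least $1/2$ on $S^-$. The two datasets differ in at most $3\alpha m$ examples. ∎

The main result of this section is the following.

**Theorem 5.** *Let $\alpha\ge m^{-1/2}$ and $D=\min\{\alpha^{-2},d/(mk^2)\}$, and suppose $D\ge C\ln(mk)$. Every $\alpha$-accurate $k$-pass algorithm satisfies*
$$\Delta_{\rm rms}(A)\ge\frac c{\alpha m}\sqrt{\frac Dk}.$$

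Thus polylogarithmically many passes give sensitivity $O(1/(\alpha m))$ when $d\le\alpha^2m$. They miss it by a polynomial factor when $d\ge m^{1+\Omega(1)}$ and $\alpha\le m^{-\Omega(1)}$.

We make two reductions. First, we may assume $d$ is even by ignoring one coordinate. Second, we stop $A$ and output $0$ whenever it is about to exceed $k$ calls to an example. The resulting algorithm is $2\alpha$-accurate. Its root-mean-square sensitivity grows by at most $2/m$, which is a constant factor by Lemma 5. On answers that no valid dataset produces, we also let it stop and output $0$.

Let $N=mk$. Call a quantity *negligible* if it is at most $N^{O(1)}e^{-\Omega(D)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 4.1 The Hard Instance

Set
$$a=400\alpha,\qquad\lambda=\frac a{128k},\qquad g=\frac1{\lambda d}.$$
The hypotheses give $a\le1/2$, $d\ge mD$ and $\lambda^2d\ge9D$.

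Let $\gamma=\mathcal N(0,I/d)$. Write $x^0$ and $x^1$ for the projections of a vector $x$ onto the first and second halves of the coordinates. Draw a hidden vector $v\sim\gamma$. For each $j\in[m]$, independently draw:

- two vectors $\xi_j,\xi'_j\sim\gamma$, which define $\mu_j=av+\xi_j$ and $u_j=(av+\xi'_j)^0$;
- a Poisson process $\Pi_j$ on $\mathbb R^d\times[-2\lambda,\infty)$ with intensity $\Lambda(d\omega,db)=\gamma(d\omega)\,g^{-1}e^{-b/g}\,db$.

The total mass of $\Lambda$ is $K=e^{2\lambda^2d}$. Example $j$ has loss $f_j/6$, where
$$f_j(x)=-\langle u_j,x\rangle+\max\Big\{0,\ \max_{(\omega,b)\in\Pi_j}\langle\mu_j+\omega,x\rangle+b-\frac a8\Big\}.$$
A call returns the slope of a maximizing piece, with ties broken lexicographically.

Let $G=(\xi_j,\xi'_j)_{j\le m}$. Regard $\Pi=(\Pi_j)_{j\le m}$ as one Poisson process of points $(j,\omega,b)$, and write $\Lambda$ for its intensity as well. Let $X$ be the output of the algorithm, and define
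$$Y=X-\mathbb E[X\mid r,v,G].$$
This is the part of the output that is due to the Poisson points.

### 4.2 Analysis

**Overview of the Analysis.** An accurate algorithm must learn $v^1$, which it sees only through slopes masked by the vectors $\omega$. Hence $Y$ has variance $\Omega(1/(a^2N))$. To see a new slope, the algorithm must call at a point correlated with $v$. Any such point moves when half of the data are resampled, and it then selects a different mask. So $Y$ is almost completely decorrelated by resampling. This forces its total influence to be $\Omega(D)$ times its variance.

**Lemma 6.** *W.o.p. all the losses are $1$-Lipschitz. Moreover, $\mathbb E\langle v^1,X\rangle\le-1/4$.*

**What a Run Explores.** Fix $r,v,G$. A call $(j,x)$ has *level*
$$l=\max\Big\{\frac a8,\ \max_{(\omega,b)\in\Pi_j}\langle\mu_j+\omega,x\rangle+b\Big\}.$$
It *explores* the half-space $\{(j,\omega,b):\langle\mu_j+\omega,x\rangle+b\ge l\}$. Let $U_t$ be the region explored by the first $t$ calls, and let $\Sigma_t=\Pi\cap U_t$ be the set of points *seen*. We omit $t$ at the end of the run.

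**Lemma 7.**

1. *Any configuration that agrees with $\Pi$ on $U_t$ gives the same first $t$ answers and the same $U_t$. In particular, these are functions of $\Sigma_t$.*
2. *With respect to $\sum_n\Lambda^{\otimes n}/n!$, the set $\Sigma_t$ has density $\sigma\mapsto\mathbf 1\{\sigma\subset U_t(\sigma)\}\,e^{-\Lambda(U_t(\sigma))}$. Given $\Sigma_t$, the rest of $\Pi$ is Poisson with intensity $\Lambda$ on the complement of $U_t$.*

The explicit density yields a Cramér–Rao bound.

**Lemma 8.** $\mathbb E\|Y\|^2\ge1/(48a^2N)$.

**Two Runs Explore Different Regions.** For $x\in\mathcal W$ define
$$B(x)=\begin{cases}\{(\omega,b):\langle\omega,x\rangle+b\ge\lambda\}&\text{if }\langle v,x\rangle\le1/16,\\[2pt]\{(\omega,b):\langle\omega,x\rangle+b\ge\frac\lambda2\|x\|^2-g\ln(4kD)\}&\text{otherwise.}\end{cases}$$
Integrating out $b$ gives, for every $l$,
$$\Lambda\{\langle\omega,x\rangle+b\ge l\}=\mathbb E_{\omega\sim\gamma}\,e^{\min\{\langle\omega,x\rangle-l,\,2\lambda\}/g}\le e^{(\lambda\|x\|^2/2-l)/g}.\tag{2}$$
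Thus $\Lambda(B(x))\le e^{-\lambda^2d/2}$ in the first case. If $x$ and $x'$ are both in the second case, average their two defining inequalities and apply (2) at $(x+x')/2$. This gives
$$\Lambda(B(x)\cap B(x'))\le4kD\,e^{-\lambda^2d\|x-x'\|^2/8}.\tag{3}$$

**Lemma 9.** *W.o.p. every call $(j,x)$ explores a subset of $\{j\}\times B(x)$.*

Let $I$ be a uniformly random subset of $[m]$. Obtain $(G',\Pi')$ from $(G,\Pi)$ by resampling the examples in $I$, keeping $v$ fixed.

**Lemma 10.** *Run the algorithm with the same $r$ and $v$ on $(G,\Pi)$ and on $(G',\Pi'')$, where $\Pi''$ is an independent copy of $\Pi$. W.o.p., every query point $x$ of the first run with $\langle v,x\rangle>1/16$ is at distance at least $1/(600a\sqrt m)$ from every query point of the second run.*

**Lemma 11.** *$\mathbb E\langle Y(G,\Pi),Y(G',\Pi')\rangle$ is negligible.*

*Proof of Theorem 5.* Given $r$ and $v$, the triples $(\xi_j,\xi'_j,\Pi_j)$ are independent. Let $Y=\sum_{T\subset[m]}Y_T$ be the Efron–Stein decomposition with respect to them [22, Ch. 8]. Put $V_T=\mathbb E\|Y_T\|^2$ and $V=\sum_TV_T=\mathbb E\|Y\|^2$. Let a superscript $(j)$ denote resampling example $j$. The standard identities are
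$$\tau:=\sum_T2^{-|T|}V_T=\mathbb E\langle Y(G,\Pi),Y(G',\Pi')\rangle,$$
$$\mathrm{Inf}:=\sum_T|T|V_T=\frac12\sum_j\mathbb E\|Y-Y^{(j)}\|^2.$$
Jensen's inequality gives $\tau/V\ge2^{-\mathrm{Inf}/V}$. By Lemmas 8 and 11 and the hypothesis $D\ge C\ln N$,
$$\mathrm{Inf}\ge V\log_2(V/\tau)\ge\frac{cD}{a^2N}.$$

The vector $Y-Y^{(j)}$ equals $X-X^{(j)}$ minus its conditional expectation given $r,v,G,G^{(j)}$. Hence $\mathbb E\|Y-Y^{(j)}\|^2\le\mathbb E\|X-X^{(j)}\|^2$. By Lemma 6 the two datasets are valid neighbors w.o.p., so the right side is at most $\Delta_{\rm rms}(A)^2$ plus a negligible term. Therefore $m\,\Delta_{\rm rms}(A)^2\ge cD/(a^2mk)$, as claimed. ∎

### 4.3 The Optimal Risk of Bolt-on Privacy

**Lemma 12.** *A bolt-on mechanism built on an $\alpha$-accurate algorithm has risk at most $\alpha+\rho m\Delta$. Conversely, suppose a bolt-on mechanism built on a $k$-pass algorithm has risk at most $\alpha$. Then $\alpha\ge\frac1{32}\min\{1,\rho m\Delta\}$, and some $\alpha$-accurate $k$-pass algorithm has $\Delta_{\rm rms}\le\Delta$.*

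Taking $\alpha=\sqrt\rho/40$ in Lemmas 5 and 12 gives a contradiction. So for either noise and every $k$,
$$R^*(k)\ge\sqrt\rho/40.\tag{4}$$

**Theorem 6 (Pure Privacy).** *For the noise with density proportional to $e^{-\varepsilon\|\kappa\|}$, every $d\le\varepsilon m$ and every $k\ge C\log^3m$,*
$$R^*(k)=\Theta\Big(\sqrt{\frac d{\varepsilon m}}\Big).$$

*Proof.* The lower bound is (4). If $\rho>1/16$, output $0$. Otherwise use Algorithm 1 with $\alpha=\sqrt\rho$. Then $d/(\alpha^2m)=\varepsilon<1$, so it takes $O(\log^3m)$ passes. By Theorem 3 and Lemma 12 its risk is at most $10\alpha+4\rho/\alpha=14\sqrt\rho$. ∎

**Theorem 7 (Gaussian Noise).** *Suppose $\rho\le1/\ln^2m$ and $d\ge\min\{m^{5/4}k^{7/4},\,m^{8/5}\}$. Then*
$$R^*(k)=\Theta\Big(\sqrt\rho+\big(\rho/\sqrt k\big)^{1/3}\Big).$$

*Proof.* For the upper bound, use Algorithm 3 with $\alpha=\sqrt\rho+(\rho/\sqrt k)^{1/3}$. Since $\rho m\ge1$, Theorem 4 and Lemma 12 give risk $O(\alpha+\rho/\alpha+\rho/(\alpha^2\sqrt k))=O(\alpha)$.

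For the lower bound, let $\alpha=c_0(\rho/\sqrt k)^{1/3}$ for a small constant $c_0$. If $\alpha\le\sqrt\rho$, then (4) suffices. Otherwise $\alpha\ge m^{-1/2}$ and $k\le1/\rho\le m/\sqrt d$. Either hypothesis on $d$ then implies $d^4\ge m^5k^7$. It follows that
$$\frac d{mk^2}\ge\Big(\frac{km^2}d\Big)^{1/3}\ge\Big(\frac{\sqrt k}\rho\Big)^{2/3}=\frac{c_0^2}{\alpha^2}.$$
Hence $D\ge c_0^2/\alpha^2\ge\ln^{4/3}m\ge C\ln(mk)$.

Suppose a mechanism has risk at most $\alpha$. By Lemma 12 and Theorem 5,
$$\rho m\Delta\ge\frac{c\,c_0\,\rho}{\alpha^2\sqrt k}=\frac{c\,\alpha}{c_0^2}.$$
For small $c_0$ this contradicts $\alpha\ge\frac1{32}\min\{1,\rho m\Delta\}$. ∎

For example, take $d=m^{8/5}$, constant $\varepsilon$ and $\delta=m^{-2}$, and ignore logarithms. The best one-pass risk is $m^{-1/15}$. The best risk overall is $m^{-1/10}$, and reaching it takes $m^{1/5}$ passes.

## 5 Related Work

Output perturbation of an accurately computed regularized minimizer has risk $O(\sqrt\rho)$; see [3, 18]. Mechanisms that are not bolt-on reach risk $\tilde O(\rho)$ [4], and our lower bounds do not apply to them. Proximal steps were used for privacy by Jain, Kothari and Thakurta [12], and Moreau envelopes by Bassily et al. [3]. What Theorem 3 adds is a way to compute these steps with few subgradients.

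The closest work on sensitivity is that of Bassily, Feldman, Guzmán and Talwar [2]. They show that $T$ steps of several standard subgradient methods have sensitivity of order $\eta\sqrt T+\eta T/m$. Their lower bounds concern those particular methods. Theorem 4 combines their upper-bound argument with subsample-and-aggregate [21]. Ahn et al. [1] study reproducibility under inexact gradients or initialization. Their non-smooth lower bounds assume that iterates lie in the span of past gradients. Menart and Nikolov [19] prove lower bounds for non-smooth private optimization when the oracle's replies are themselves private. In our model the oracle is exact and noise is added only at the end.

Algorithm 2 draws on Kelley's cutting-plane models [15], centroid cuts [5] and annealing [14]. The convexity in Lemma 2.3 follows an argument of Borell [6]. Random shifts are familiar from randomized smoothing [9], although we use them to bound the cost of a step and do not average over them.

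The random function in Section 4.1 is a truncated max-stable field of Brown–Resnick type [13]. Its maximizer performs the correlated sampling of the Poisson functional representation [17]. The score identities in Lemmas 8 and 10 are of the kind used in fingerprinting arguments [8, 10].

## 6 Conclusion and Future Work

Under pure privacy, bolt-on SGD can dispense with smoothness at a polylogarithmic cost in subgradient evaluations. With Gaussian noise the cost is polynomial in high dimension, and Theorem 7 gives the trade-off between passes and risk up to constants.

Three questions remain. First, we do not know the Gaussian trade-off below the range of Theorem 7. There, Algorithms 1 and 3 reach risk $O(\sqrt\rho)$ in $\tilde O(\min\{\sqrt d,1/\rho\})$ passes, and we have no matching lower bound. Second, we do not know whether a constant number of passes suffices in Theorem 6. Third, we have counted only calls. The integrals in Algorithm 2 reduce to the span of the subgradients collected so far, but we have not analyzed their numerical approximation.

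## A Proofs

### A.1 Proof of Lemma 2

(1) Integration by parts gives $\mathbb E_\nu[y-x+\nabla h(y)]=0$, and $\|\nabla h\|\le\eta$.

(2) Let $\nu_0=\mathcal N(x,s^2I)$. By the definition of $\nu$,
$$F_h(s)=\mathbb E_\nu h+s^2\,\mathrm{KL}(\nu\|\nu_0).$$
The Donsker–Varadhan inequality with a linear test function gives $\mathrm{KL}(\nu\|\nu_0)\ge\|\bar y-x\|^2/(2s^2)$.

(3) Apply Theorem 1 and rescale the control by $s$:
$$F_h(s)=\inf_u\mathbb E\Big[h\Big(x+sB_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1\|u_t\|^2dt\Big].$$
The expectation is jointly convex in $(s,u)$, so its infimum over $u$ is convex in $s$.

(4) Let $H$ be the tangent at $\bar y$ minus $h$. Then $H$ is concave, and $\mathbb E_\nu H=f(\bar y)-\mathbb E_\nu h>s^2$. The function $P(t)=\nu\{H\ge t\}$ is a marginal of a log-concave function, so it is log-concave by Prékopa's theorem. Since $\nu\{P(H)\le p\}\le p$ for all $p\in[0,1]$, Jensen's inequality gives
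$$\ln P(\mathbb E_\nu H)\ge\mathbb E_\nu\ln P(H)\ge-1.$$
Thus $H\ge s^2$ with probability at least $1/e$. The increase in the potential is
$$-s^2\ln\mathbb E_\nu e^{-\max\{H,0\}/s^2}\ge-s^2\ln\big(1-e^{-1}(1-e^{-1})\big)\ge s^2/5.\qquad∎$$

### A.2 Proof of Lemma 3

Let $\theta=4^{-n}$ and $T(z)=z-(1-\theta)\nabla\psi(z)$. This map is the gradient of a smooth strongly convex function, so it is a bi-Lipschitz bijection of $\mathbb R^d$. By concavity, $\ln(1-(1-\theta)t)\ge t\ln\theta$ on $[0,1]$. Hence almost everywhere
$$\ln\det\nabla T\ge-\ln(1/\theta)\operatorname{tr}\nabla^2\psi.$$

Substitute $y=T(z)$ in the Gaussian integral that defines $F_f(s)$, and apply Jensen's inequality. With $z=x+sZ$, we obtain
$$F_f(s)\le\mathbb E\Big[f(T(z))+\tfrac12\|T(z)-x\|^2-\tfrac12\|z-x\|^2\Big]+s^2\ln(1/\theta)\,Q(s).$$
We have $f(T(z))\le f(\operatorname{prox}_f(z))+\theta\eta^2$ and $\psi(z)=f(\operatorname{prox}_f(z))+\frac12\|\nabla\psi(z)\|^2$. So the expression in brackets is at most
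$$\psi(z)-(1-\theta)\langle\nabla\psi(z),z-x\rangle+\theta\eta^2\le\psi(x)+\theta\langle\nabla\psi(z),z-x\rangle+\theta\eta^2,$$
where the last step uses convexity of $\psi$.

Gaussian integration by parts gives $\mathbb E\langle\nabla\psi(z),z-x\rangle=s^2Q(s)$. The claim follows from $\theta\eta^2\le s^2$ and $\theta+\ln(1/\theta)\le2n$. ∎

### A.3 Proof of Theorem 3

*Calls.* Since $\eta\le\alpha$, all calls lie in $\mathcal W$. Given $\pi$ and the past, $w_t+\zeta_t$ is uniform in a ball of radius $\alpha$. Theorem 2 and a union bound over $t$ give the bound on $k$, as $\eta d/\alpha=d/(\alpha^2m)$.

*Sensitivity.* Fix $\pi$ and the shifts. An exact proximal step on a common example does not increase the distance between the two runs. The step on the differing example increases it by at most $2\eta$. Approximation adds at most $2\eta/m$ per step, and projection adds nothing. So every iterate, and hence the average, has sensitivity at most $4\eta$.

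*Accuracy.* Write $\ell_t=\ell(\cdot,z_{\pi(t)})$, $\tilde\ell_t=\ell_t(\cdot+\zeta_t)$ and $p_t=\operatorname{prox}_{\eta\tilde\ell_t}(w_t)$. Let $w^*$ minimize $L_S$ over $\mathcal W$, and put $u=(1-2\alpha)w^*$. Optimality of $p_t$ gives
$$2\eta\big(\tilde\ell_t(p_t)-\tilde\ell_t(u)\big)\le\|w_t-u\|^2-\|p_t-u\|^2.$$
Also $\|w_{t+1}-u\|\le\min\{2,\|p_t-u\|+\eta/m\}$, so $\|w_{t+1}-u\|^2\le\|p_t-u\|^2+4\eta/m$.

Sum over $t$, using $|\tilde\ell_t-\ell_t|\le\alpha$ and $\|p_t-w_t\|\le\eta$:
$$\frac1m\sum_t\ell_t(w_t)\le L_S(u)+\frac1{2\eta m}+\frac2m+2\alpha+\eta.$$
Now $L_S(u)\le L_S(w^*)+2\alpha$, and Lemma 1 adds at most $4\eta$. By convexity, the expected excess risk is at most $\alpha/2+2/m+4\alpha+5\eta\le10\alpha$. ∎

### A.4 Proof of Theorem 4

Let $\eta=1/(k\sqrt T)$. Changing one example affects at most one shard. The two runs on that shard agree until they reach the differing example. After its $k$ steps they are at most $2/\sqrt T$ apart. By monotonicity of subgradients, each later step increases the squared distance by at most $4\eta^2$, as in [2]. So the iterates stay within $b_0=2/\sqrt T+2/\sqrt k$ of each other.

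The output therefore has sensitivity at most $b=b_0/\lfloor m/T\rfloor\le2Tb_0/m$, which has the stated order.

The average regret of the $kT$ steps in a shard is at most $1/(2\eta kT)+\eta/2\le1/\sqrt T$. While processing one example, the iterate moves by at most $1/\sqrt T$. Lemma 1 adds at most $b_0T/m\le b$. So the expected excess risk is at most $2/\sqrt T+b\le2\alpha+b$. ∎

### A.5 Proof of Lemma 6

Let $x^*=(v^0-v^1)/\|v\|$, a unit vector. The following hold w.o.p.

- Both $\|v^0\|^2$ and $\|v^1\|^2$ lie in $[0.49,0.51]$.
- Each $\Pi_j$ has between $1$ and $K^2$ points.
- All the vectors $\xi_j$, $\xi'_j$ and $\omega$ have norm at most $3/2$. The expected number of exceptions is at most $m(K+2)e^{-d/8}$.
- For every $j$, both $|\langle\xi_j,x^*\rangle|$ and $|\langle(\xi'_j)^0,x^*\rangle|$ are at most $\lambda$.
- Every point satisfies $\langle\omega,x^*\rangle+b\le\lambda$, by (2).

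Call this event $E$. On $E$ every slope of $f_j$ has norm at most $6$, which proves the first claim.

Let $F=\frac1m\sum_jf_j$. On $E$ we have $|\langle v,x^*\rangle|\le0.021$, so the zero piece attains the maximum in each $f_j(x^*)$. Hence $F(x^*)\le-0.48a+\lambda$.

Let $\omega_j$ belong to the point of $\Pi_j$ with the largest $b$, and let it be an independent draw from $\gamma$ if $\Pi_j$ is empty. The vector $e=\frac1m\sum_j(\xi_j+\omega_j-(\xi'_j)^0)$ has $\mathbb E\|e\|\le\sqrt{3/m}$. Keeping only these pieces shows that on $E$,
$$F(X)\ge a\langle v^1,X\rangle-\|e\|-2\lambda-a/8.$$
Accuracy gives $\mathbb E[(F(X)-F(x^*))\mathbf 1_E]\le12\alpha$. Combining these bounds, up to a negligible term,
$$\mathbb E\langle v^1,X\rangle\le-0.48+\frac18+\frac{3\lambda+12\alpha+\sqrt{3/m}}a\le-0.29.\qquad∎$$

### A.6 Proof of Lemma 7

Part 1 follows by induction on the calls. Every point that attains the level of a call, or would exceed it, lies in the half-space that the call explores.

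By part 1, a finite set $\sigma\subset\Pi$ equals $\Sigma_t$ exactly when $\sigma\subset U_t(\sigma)$ and $\Pi\setminus\sigma$ has no point in $U_t(\sigma)$. The multivariate Mecke equation [16, Ch. 4] states that for measurable $\phi\ge0$,
$$\mathbb E\sum_{\sigma\subset\Pi,\,|\sigma|=n}\phi(\sigma,\Pi\setminus\sigma)=\frac1{n!}\int\mathbb E\,\phi(\sigma,\Pi)\,\Lambda^{\otimes n}(d\sigma).$$
Apply it to the indicator of this condition times a test function. The probability that $\Pi$ misses $U_t(\sigma)$ is $e^{-\Lambda(U_t(\sigma))}$, and this event is independent of $\Pi$ outside $U_t(\sigma)$. Part 2 follows. ∎

### A.7 Proof of Lemma 8

Define
$$M=\sum_{(j,\omega,b)\in\Sigma}\omega^1-\int_U\omega^1\,d\Lambda.$$

*Moments of $M$.* Condition on $r,v,G$ and on the past of a call. By Lemma 7 the unexplored points form a Poisson process. Lower a threshold continuously from $+\infty$ until it reaches the level of the call. This happens at a stopping time. The increment of $M$ is the compensated Poisson integral of $\omega^1$ over the new region swept out.

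Since $\int\|\omega\|^2d\Lambda<\infty$, optional stopping and the martingale isometry apply. The increment has mean zero, and its second moment is the expected sum of $\|\omega^1\|^2$ over the newly seen points. Almost surely each call sees at most one new point. Therefore
$$\mathbb E[M\mid r,v,G]=0,\qquad\mathbb E\|M\|^2\le N\,\mathbb E\max_{\Pi}\|\omega\|^2\le3N.$$
The last step uses $\mathbb E\max_\Pi\|\omega\|^2\le9/4+mK\,\mathbb E_\gamma\big[\|\omega\|^2\mathbf 1\{\|\omega\|>3/2\}\big]\le3$.

*The score identity.* Now condition on $r,v^0,G$, which fixes every $u_j$. Describe each point by $(j,p,b)$, where $p=av+\xi_j+\omega$. In these coordinates, $U$ and $X$ are functions of $\Sigma$ that do not involve $v^1$. The intensity $\Lambda_v$ depends on $v^1$ only through the factor $e^{-d\|p-av-\xi_j\|^2/2}$.

By Lemma 7, the density of $v^1$ given $\Sigma$ is proportional to
$$e^{-d\|v^1\|^2/2}\;e^{-\Lambda_v(U)}\prod_{(j,p,b)\in\Sigma}e^{-d\|p-av-\xi_j\|^2/2}.$$
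The function $\Lambda_v(U)$ is smooth in $v^1$, and both it and its gradient are bounded. So the logarithmic gradient of this density, which is $d\,(aM-v^1)$, has conditional mean zero. Hence
$$\mathbb E\langle v^1,X\rangle=a\,\mathbb E\langle M,X\rangle=a\,\mathbb E\langle M,Y\rangle.$$
Lemma 6 and the Cauchy–Schwarz inequality give $1/16\le3a^2N\,\mathbb E\|Y\|^2$. ∎

### A.8 Proof of Lemma 9

*Calls with $\langle v,x\rangle\le1/16$.* Fix $j$. Condition on $r$, $v$, $u_j$, all other examples, and the list of intercepts $b_i$ in $\Pi_j$. W.o.p. this list has length at most $K^2$. The vectors $\xi_j,\omega_1,\omega_2,\dots$ remain independent with law $\gamma$.

A *script* names the piece returned at each of the first $t<k$ calls to example $j$. There are at most $k(K^2+1)^k$ scripts. Fix one, and let $J$ index the Poisson points that it names. Answer the calls to $j$ according to the script. The next query point $x$ for example $j$ is then a function of $(\xi_j+\omega_i)_{i\in J}$. We set $x=0$ if there is no further call.

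The Gaussian vector $\xi_j-\sum_{i\in J}\omega_i$ is uncorrelated with each $\xi_j+\omega_i$, $i\in J$, so it is independent of $x$. Its covariance is at most $(k/d)I$. Thus
$$\langle\xi_j,x\rangle\le\sum_{i\in J}\langle\omega_i,x\rangle+4\lambda k\tag{5}$$
except with probability $e^{-8\lambda^2dk}=K^{-4k}$. By a union bound over scripts and examples, w.o.p. (5) holds at every call of the actual run.

Suppose the level of such a call is below $\langle\mu_j,x\rangle+\lambda$. Then $\langle\omega_i,x\rangle<\lambda-b_i\le3\lambda$ for each $i\in J$, and (5) gives $\langle\xi_j,x\rangle\le7\lambda k$. The level is at least $a/8$, so
$$a/8<a/16+7\lambda k+\lambda\le a/8,$$
a contradiction. Hence the level is at least $\langle\mu_j,x\rangle+\lambda$, and the explored half-space lies in $\{j\}\times B(x)$.

*Other calls.* By Lemma 7, given the past, a call explores new measure exceeding $D$ with probability at most $e^{-D}$. So w.o.p. the explored region of each example has measure at most $kD$.

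Let $l=\frac\lambda2\|x\|^2-g\ln(4kD)$. Tilting $\gamma$ by $e^{\langle\omega,x\rangle/g}$ in (2) gives
$$\Lambda(B(x))\ge4kD\Pr_{\omega\sim\mathcal N(\lambda x,I/d)}\big[\langle\omega,x\rangle-l\le2\lambda\big]\ge2kD.$$
The last step holds because the mean of $\langle\omega,x\rangle-l$ is at most $\lambda/2+g\ln(4kD)\le2\lambda$. The explored half-space and $B(x)$ are nested, and the former has smaller measure. So it is contained in $B(x)$. ∎

### A.9 Proof of Lemma 10

It suffices to treat one call from each run, since there are at most $N^2$ pairs. Let $x$ and $x'$ be the two query points, and put $\chi_j=\xi_j+(\xi'_j)^0$.

The Gaussian vector $v/a-\sum_j\chi_j$ is uncorrelated with every $\mu_j$ and every $u_j$. The point $x$ is a function of these vectors and of $r$ and $\Pi$, so it is independent of that Gaussian vector. The covariance of the vector is at most $(3m/d)I$. Thus w.o.p., if $\langle v,x\rangle>1/16$, then
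$$\sum_j\langle\chi_j,x\rangle\ge\frac1{32a}.$$

Since $d\ge m$, the matrix with columns $\chi_j$ has operator norm at most $3\sqrt2$ except with probability $e^{-d/2}$. On this event $\sum_j\langle\chi_j,x\rangle^2\le18$, and $\chi_I=\sum_{j\in I}\chi_j$ has norm at most $\sqrt{18m}$.

The set $I$ is independent of the first run. By Hoeffding's inequality, except with probability $e^{-\Omega(1/a^2)}$,
$$\langle\chi_I,x\rangle\ge\frac1{64a}-\frac1{256a}.$$
Given $I$, the second run is independent of $\chi_I$, whose covariance is at most $2m/d$ times the identity. So w.o.p. $\langle\chi_I,x'\rangle\le1/(256a)$. Therefore
$$\|x-x'\|\ge\frac1{128a\sqrt{18m}}\ge\frac1{600a\sqrt m}.\qquad∎$$

### A.10 Proof of Lemma 11

*Independent processes.* Consider the two runs of Lemma 10. Let $U,U''$ be their explored regions and $\Sigma,\Sigma''$ the sets of points they see. We claim that w.o.p.
$$\Sigma\cap U''=\emptyset\quad\text{and}\quad\Sigma''\cap U=\emptyset.\tag{6}$$

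We have $\lambda^2d/(a^2m)=\Omega(d/(mk^2))=\Omega(D)$. By Lemma 10, (2) and (3), there is a negligible number $\epsilon_0$ such that w.o.p. every pair of query points, one from each run, satisfies $\Lambda(B(x)\cap B(x'))\le\epsilon_0$.

Condition on $r,v,G,G',I$ and $\Pi''$. Let $(j,x)$ be the $t$-th call of the first run. Define $C_t$ as the union of the sets $\{j\}\times(B(x)\cap B(x'))$ over those calls $(j,x')$ of the second run for which the intersection has measure at most $\epsilon_0$. The set $C_t$ is determined before the call is answered. By Lemma 7, $C_t\setminus U_{t-1}$ contains a point of $\Pi$ with probability at most $k\epsilon_0$.

Suppose that Lemma 9's event holds for both runs and that all the intersections are small. Then a point of $\Sigma\cap U''$ first seen at call $t$ must lie in $C_t\setminus U_{t-1}$. A union bound over $t$ proves the first half of (6). The second half follows by exchanging the roles of the runs.

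*Coupling.* Condition on $r,v,G,G',I$, and run the algorithm on $(G,\Pi)$. Construct $\Pi''$ from $\Pi'$ as follows: for each $j\notin I$, replace the points of example $j$ inside $U$ by a fresh Poisson process on that region.

By Lemma 7.2, $\Pi''$ is Poisson with intensity $\Lambda$ and is independent of $\Sigma$. So $(\Sigma,\Sigma'')$ has the same law as above, and (6) holds w.o.p. When it holds, $\Pi'$ and $\Pi''$ agree on $U''$. Lemma 7.1 then gives $Y(G',\Pi')=Y(G',\Pi'')$.

Under the conditioning, $Y(G,\Pi)$ is a function of $\Sigma$. It is therefore independent of $Y(G',\Pi'')$, and both have mean zero. Their expected inner product vanishes. Since $\|Y\|\le2$, replacing $\Pi''$ by $\Pi'$ changes this expectation by a negligible amount. ∎

### A.11 Proof of Lemma 12

The upper bound holds because projection is non-expansive and $L_S$ is $1$-Lipschitz.

For the converse, define
$$A'(r;S)=\mathbb E_\kappa\operatorname{proj}_{\mathcal W}\big(A(r;S)+\Delta\kappa\big).$$
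This is a $1$-Lipschitz function of $A(r;S)$. So $A'$ is a $k$-pass algorithm with $\Delta_{\rm rms}(A')\le\Delta$. It is $\alpha$-accurate by Jensen's inequality.

Now let every example have loss $\|w\|$. The risk is $\mathbb E\min\{1,\|A(r;S)+\Delta\kappa\|\}$. Since $\kappa$ is symmetric, this is at least $\frac12\mathbb E\min\{1,\Delta\|\kappa\|\}$. Both noises satisfy $\mathbb E\|\kappa\|^2\le2(\mathbb E\|\kappa\|)^2$. By the Paley–Zygmund inequality, $\|\kappa\|\ge\rho m/2$ with probability at least $1/8$. The risk is therefore at least $\frac1{32}\min\{1,\rho m\Delta\}$. ∎
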